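\documentclass[10pt,onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\rF}{\mathrm{F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\Supp}{Supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\title{Model Selection for Nonnegative Matrix Factorization by Symmetric Convex Penalties Costs Exactly One Extra Row}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The number $K$ of components in nonnegative matrix factorization (NMF) can be estimated by writing an $F\times F$ moment matrix $M$ as $MX$, penalizing $X$, and counting the non-zero rows of $X$. Existing guarantees need $K$ of the $F$ features to dominate the others. We ask whether a better convex penalty can remove this requirement, and we consider all penalties that are unchanged when features are permuted or their signs are flipped. We prove that none of them returns $K$ rows in general. Whenever $K\ge2$ and $F\ge K+10$, they all fail on one open set of positive dictionaries, and each of them fails with overwhelming probability on a large random dictionary. In contrast, $K+1$ rows can be achieved. We construct a family of such penalties, representable by small semidefinite programs and independent of $K$, that returns exactly $K+1$ rows for almost every dictionary once its parameter is small enough. Counting rows and subtracting one is then consistent without any separability or irrepresentability condition.
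\end{abstract}

\section{Introduction}

In NMF, data vectors in $\R^F$ are modelled as combinations of the columns of a dictionary $W\in\R_+^{F\times K}$, and the number $K$ is usually unknown. Liu~\cite{liu} proposed to find it by support union recovery. From the fourth-order cumulants one forms an estimate $\hat M_2$ of a symmetric matrix with the same column space as $W$. One then solves
\begin{equation}\label{eq:noisy}
 \min_{X\in\R^{F\times F}}\ \tfrac12\|\hat M_2-\hat M_2X\|_\rF^2+\lambda\,\Phi(X),
\end{equation}
with $\Phi$ the $\ell_1/\ell_2$ block norm, and counts the non-zero rows of the solution. The count is proved to be correct under an irrepresentability condition in the style of~\cite{owj}. After simplification, this condition says that there are $K$ rows of $W$ whose symmetric convex hull contains all other rows in its interior. Earlier convex self-dictionary methods~\cite{esser,esv,hottopixx,gl} rely on the similar assumption of separability.

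It is not clear that counting should need such an assumption. For a generic $W$, \emph{any} $K$ rows represent the others, and the penalty is free to pick whichever it likes. Is there a convex penalty that makes the count correct for generic dictionaries?

The closest work that we know concerns row-sparse generalized inverses. There the $\ell_1/\ell_2$ minimizer is observed to have many more non-zero rows than the rank, and the cost of restricting the support is bounded for sums of row norms, with lower bounds for particular norms and matrices~\cite{pflx,fl}. Limitations of mixed norms~\cite{de} and of general convex penalties~\cite{tgv,cm} are known for the recovery of a prescribed signal. These results do not settle our question, in which the penalty is arbitrary and no support is prescribed.

\subsection{Main Contributions}

A \emph{penalty} is a convex function $\Phi:\R^{F\times F}\to\R$ with bounded sublevel sets. We call it \emph{symmetric} if $\Phi(\Pi X\Pi^T)=\Phi(X)$ for every signed permutation matrix $\Pi$. Examples are all $\ell_a/\ell_b$ block norms, all $\ell_a\to\ell_b$ operator norms, all Schatten norms, and their sums and maxima. A symmetric penalty may treat the diagonal separately, and it need not be a norm. The large-sample limit of~\eqref{eq:noisy} is
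\begin{equation}\label{eq:exact}
 \min\ \Phi(X)\quad\text{subject to}\quad W^TX=W^T .
\end{equation}
Let $k_\Phi(W)$ be the largest number of non-zero rows of a solution of~\eqref{eq:exact}. We always have $k_\Phi(W)\ge K$, with equality exactly when the solution is unique and has $K$ non-zero rows. We prove the following.
\begin{itemize}
 \item If $K\ge2$ and $F\ge K+10$, there is an open set of positive dictionaries on which $k_\Phi>K$ for all symmetric penalties at once (Theorem~\ref{thm:open}).
 \item Failure is typical. If $W$ has independent uniform entries and $CK\le F\le K^{c\log K}$, each symmetric penalty has $k_\Phi(W)=K$ with probability at most $Ce^{-K}$ (Theorem~\ref{thm:random}).
 \item The bound $K+1$ is attained. There are explicit symmetric penalties $\Phi_\epsilon$ such that, for almost every $W$, we have $k_{\Phi_\epsilon}(W)=K+1$ for all small $\epsilon$ (Theorem~\ref{thm:plus}).
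\end{itemize}
The extra row disappears if $K=1$, if $F=K+1$, or if invariance under sign flips is given up (Proposition~\ref{prop:sharp}). Of course, $K$ can also be read from the singular values of $\hat M_2$. Our subject is what convex support recovery can achieve.

\subsection{Notations}

We assume that $W$ has rank $K$ with $1\le K<F$, and we put $n=F-K$. The rows of $W$, written as column vectors, are $u_1,\dots,u_F$, and $W_B$ consists of the rows indexed by $B$. A \emph{basis} is a set $B$ of $K$ indices with $W_B$ invertible. For any other matrix $X$, we write $\underline x_i$ for its $i$-th row and $\Supp(X)$ for the index set of its non-zero rows. We put $\|X\|_{\ell_1/\ell_2}=\sum_i\|\underline x_i\|_2$ and $\|X\|_{\ell_\infty/\ell_2}=\max_i\|\underline x_i\|_2$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_\rF$. Distances and Lipschitz constants refer to the latter. The vector of ones is $\one$, and the coordinate vectors are $e_j$. A matrix $X$ is \emph{feasible} if $W^TX=W^T$. Unless stated otherwise, $c$ and $C$ are positive absolute constants whose values may change.

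\section{Self-Representations of the Moment Matrix}

In this section, we relate~\eqref{eq:noisy} to~\eqref{eq:exact} and describe the feasible matrices that we will compare.

\subsection{The Large-Sample Limit}

As in~\cite{liu}, we observe $N$ independent copies of $v=Wh+z$. The coordinates of $h$ are independent and centered, with finite eighth moments and non-zero fourth cumulants $\kappa_k$. The noise $z$ is centered, Gaussian and independent of $h$. With $p=\one^Tv$, multilinearity of cumulants gives
\begin{equation}\label{eq:M2}
 M_2:=\E[p^2vv^T]-\E[p^2]\,\E[vv^T]-2\,\E[pv]\,\E[pv]^T=W\Diag(\alpha)W^T,
\end{equation}
where $\alpha_k=\kappa_k(\one^TWe_k)^2\ne0$. Replacing expectations by sample means gives $\hat M_2$. Note that $M_2X=M_2$ if and only if $X$ is feasible. The next lemma is a standard regularization argument.

\begin{lemma}\label{lem:limit}
Let $\Phi$ be a penalty, and let $\hat X$ solve~\eqref{eq:noisy}. If $\lambda\to0$ and $N\lambda\to\infty$, the distance from $\hat X$ to the solution set of~\eqref{eq:exact} tends to zero in probability.
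\end{lemma}
\begin{proof}
Let $X^*$ solve~\eqref{eq:exact}. Since $\hat M_2-M_2=O_P(N^{-1/2})$ by the central limit theorem,
\[
 \tfrac12\|\hat M_2(I-\hat X)\|_\rF^2+\lambda\Phi(\hat X)\le O_P(1/N)+\lambda\Phi(X^*).
\]
Hence $\Phi(\hat X)\le\Phi(X^*)+o_P(1)$, and $\hat X$ is bounded in probability. As $\Phi$ is bounded below, we also get $M_2(I-\hat X)=o_P(1)$. Compactness finishes the proof.
\end{proof}

\subsection{Basic Solutions and Mixtures}

For a set $B$ of $K$ indices and $R\in\R^{K\times n}$, let $X_B(R)$ be the matrix with the block $I$ on $B\times B$, the block $R$ on $B\times B^c$, and zero rows outside $B$. If $X$ is feasible, the $u_i$ with $i\in\Supp(X)$ span $\R^K$. So $|\Supp(X)|\ge K$, and equality holds exactly for the \emph{basic solutions}
\[
 X_B(R_B),\qquad R_B=R_B(W):=W_B^{-T}W_{B^c}^T,\qquad B\text{ a basis}.
\]
The condition of~\cite{liu} asks that all columns of some $R_B$ have $\ell_1$ norm less than one.

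A compact convex set $\cC\subset\R^{K\times n}$ is \emph{invariant} if it is preserved by signed permutations of the rows and of the columns. Such a set is centrally symmetric, and it is closed under multiplying columns by numbers in $[-1,1]$. If $\Phi$ is a symmetric penalty, then
\[
 f(R):=\Phi(X_B(R))
\]
does not depend on $B$, and its sublevel sets are invariant. A \emph{mixture} is a convex combination $X=\sum_lp_lX_{B_l}(R_l)$ with all $p_l>0$. By convexity, and by inspecting the diagonal,
\begin{equation}\label{eq:mix}
 \Phi(X)\le\max_lf(R_l),\qquad \Supp(X)=\bigcup_lB_l .
\end{equation}
Our lower bounds come from feasible mixtures whose individual terms need not be feasible. Averaging is a familiar obstruction to convex sparsity penalties~\cite{lrs}, and the passage from a penalty to a convex hull of sparse points is used in~\cite{tgv}. The difficulty here is to keep the average feasible, whichever basis the penalty prefers.

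For $R\ne0$, let $\|\cdot\|_R$ be the norm whose unit ball is the smallest invariant set containing $R$. This ball contains $\pm\max_{i,j}|r_{ij}|$ times every matrix unit, and it depends continuously on $R$. Hence $\|R'\|_R$ is jointly continuous, and it tends to zero when $R'$ stays bounded and $\|R\|_\rF\to\infty$. Moreover,
\begin{equation}\label{eq:dom}
 \|R'\|_R\le1\quad\Longrightarrow\quad f(R')\le f(R)\ \text{ for every symmetric penalty.}
\end{equation}

\subsection{Generic Dictionaries}

\begin{lemma}\label{lem:generic}
Lebesgue-almost every $W$ has the following properties.
\begin{enumerate}
 \item[(G1)] Every set of $K$ indices is a basis.
 \item[(G2)] $|\langle\sigma,W_B^{-T}u_j\rangle|\ne1$ for all bases $B$, all $j\notin B$ and all $\sigma\in\{\pm1\}^K$.
 \item[(G3)] The numbers $\|W_B^{-T}u_j\|_1$, indexed by the pairs $(B,j)$ with $j\notin B$, are distinct.
 \item[(G4)] $W^T\one$ is not in the span of any $K-1$ of the $u_i$.
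\end{enumerate}
\end{lemma}
\begin{proof}
(G1), (G2) and (G4) can fail only on the zero sets of finitely many non-zero polynomials. For (G3), assume (G1) and compare $(B,j)\ne(B',j')$. If $j\ne j'$, multiply $u_j$ by $s>0$. The first number strictly increases with $s$, and the second does not increase. If $j=j'$, multiply some $u_i$ with $i\in B\setminus B'$ by $s$. The first number strictly decreases, and the second is constant. In both cases equality holds for at most one $s$, and Fubini's theorem applies.
\end{proof}

\section{Lemmas for the Lower Bounds}

In this section, we first give a small dictionary in which every basic solution is dominated by a mixture. We then collect the estimates needed for random dictionaries.

\subsection{Twelve Vectors in the Plane}

Let $a_1,a_2\in\R^2$ be unit vectors at angles $0^\circ$ and $60^\circ$, and put
\[
 a_3=a_2-a_1,\quad b_1=\tfrac5{12}(a_1+a_2),\quad b_2=\tfrac5{12}(a_2+a_3),\quad b_3=\tfrac5{12}(a_1-a_3).
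\]
The $\pm a_i$ are the vertices of a regular hexagon, and the $\pm b_i$ are its edge midpoints multiplied by $5/6$. Let $W^\circ\in\R^{12\times2}$ have as rows three copies of each $a_i$ (the nine \emph{long} rows) and one copy of each $b_i$ (the three \emph{short} rows).

\begin{lemma}\label{lem:twelve}
For every basis $B$ of $W^\circ$, there is a feasible mixture $\sum_lp_lX_{B_l}(R_l)$ with nine non-zero rows, in which every $B_l$ is a basis and $\|R_l\|_{R_B}<1$.
\end{lemma}
\begin{proof}
Write $W=W^\circ$, and define the scores $\beta_j(X)=\langle u_j,W^TXe_j\rangle/\|u_j\|_2^2$. Let $B_0$ consist of one copy of $a_1$ and one of $a_2$. For $X=X_{B_0}(R)$, the two indices in $B_0$ have score $1$. The score of any other $j$ is the inner product of column $j$ of $R$ with the test vector $(\langle a_1,u_j\rangle,\langle a_2,u_j\rangle)/\|u_j\|_2^2$. We order these ten indices as
\[
 a_1,a_1,a_2,a_2,a_3,a_3,a_3;\ b_1,b_2,b_3 .
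\]

Up to signs, order and symmetries of the hexagon, none of which affects $\|\cdot\|_{R_B}$, there are four bases. They consist of two long rows, a long and a short row at $90^\circ$ or at $30^\circ$, or two short rows. The following table gives the test vectors and the coordinates in each basis.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cccccc}
\toprule
 &$a_1$&$a_2$&$a_3$&$b_1$&$b_2$&$b_3$\\ \midrule
test vector&$(1,\frac12)$&$(\frac12,1)$&$(-\frac12,\frac12)$&$\frac65(1,1)$&$\frac65(0,1)$&$\frac65(1,0)$\\ \midrule
$(a_1,a_3)$&$(1,0)$&$(1,1)$&$(0,1)$&$\frac5{12}(2,1)$&$\frac5{12}(1,2)$&$\frac5{12}(1,-1)$\\
$(a_1,b_2)$&$(1,0)$&$(\frac12,\frac65)$&$(-\frac12,\frac65)$&$(\frac58,\frac12)$&$(0,1)$&$(\frac58,-\frac12)$\\
$(-a_1,b_1)$&$(-1,0)$&$(1,\frac{12}5)$&$(2,\frac{12}5)$&$(0,1)$&$(\frac54,2)$&$(-\frac54,-1)$\\
$(b_3,b_2)$&$\frac45(2,1)$&$\frac45(1,2)$&$\frac45(-1,1)$&$(1,1)$&$(0,1)$&$(1,0)$\\
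\bottomrule
\end{tabular}
\end{center}
The columns of $R_B$ are the coordinate vectors of the ten rows outside $B$. Form $R$ by arranging them, with signs, as in the next table. There $s_1$ is the total score of the first seven columns in $X_{B_0}(R)$, and $s_2$ is that of the last three.
\begin{center}
\begin{tabular}{c|l|cc}
\toprule
basis&columns of $R$&$s_1$&$s_2$\\ \midrule
$(a_1,a_3)$&$a_2,a_2,a_2,b_2,-a_1,-a_1,a_3;\ b_1,a_3,b_3$&$169/24$&$16/5$\\
$(a_1,b_2)$&$a_1,a_1,a_2,a_2,a_3,a_3,a_3;\ b_1,a_2,b_3$&$149/20$&$177/50$\\
$(-a_1,b_1)$&$a_3,a_3,a_2,a_2,a_1,a_1,a_3;\ a_2,b_2,-b_3$&$67/5$&$399/50$\\
$(b_3,b_2)$&$a_1,a_1,a_2,a_2,a_3,a_3,a_3;\ b_1,a_2,a_1$&$52/5$&$156/25$\\
\bottomrule
\end{tabular}
\end{center}
In each case $s_1>7$ and $s_2>3$. Multiply the first seven columns by $7/s_1$ and the last three by $3/s_2$. The resulting matrix $R'$ has $\|R'\|_{R_B}<1$. The scores of $X'=X_{B_0}(R')$ have average $1$ over the long indices and average $1$ over the short indices.

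Let $\mathcal G$ be the group of signed permutation matrices $\Pi$ such that $W^T\Pi=OW^T$ for some symmetry $O$ of the hexagon. It is transitive on the long indices and on the short indices, and conjugation by $\Pi\in\mathcal G$ permutes the scores accordingly. So the average $\bar X$ of $\Pi X'\Pi^T$ over $\mathcal G$ has all scores equal to $1$. For each $j$, there is a $\Pi\in\mathcal G$ with $\Pi e_j=e_j$ for which $O$ is the reflection in the line through $u_j$. Since $\Pi$ commutes with $\bar X$, the vector $W^T\bar Xe_j$ is fixed by $O$. It is therefore a multiple of $u_j$, and the multiple is $\beta_j(\bar X)=1$. Thus $\bar X$ is feasible, and it is a mixture of the required form.
\end{proof}

\subsection{Random Matrices}

Scaling $W$ does not change~\eqref{eq:exact}. We therefore call a random matrix \emph{uniform} if its entries are independent and uniform on $[0,2\sqrt3]$, so that they have mean $\sqrt3$ and variance $1$. A uniform vector in $\R^K$ has second moment $\Sigma=I+3\one\one^T$. We write $G$ for a $K\times n$ standard Gaussian matrix. Throughout this subsection, $K$ exceeds a large absolute constant. We use the Khintchine, symmetrization and contraction inequalities~\cite{lt,ver}, together with two further facts.
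\begin{itemize}
 \item \emph{Concentration}~\cite{ver}. An $\ell$-Lipschitz function of a uniform or standard Gaussian matrix deviates from its mean by at least $s$ with probability at most $2e^{-cs^2/\ell^2}$.
 \item \emph{Anderson's inequality}, in the form that follows from~\cite{prekopa}. If $\xi$ has an even log-concave law and $\cD$ is closed, convex and centrally symmetric, then $x\mapsto\Prob(x+\xi\in\cD)$ is even and log-concave. In particular, it is non-increasing along rays from the origin.
\end{itemize}

The first lemma says that a square block has many small singular values. Its failure probability is small enough to allow a union bound over all bases.

\begin{lemma}\label{lem:square}
Let $A$ be a uniform $K\times K$ matrix, and put $S_\eta=(A^TA+\eta^2I)^{-1/2}$, $\eta_1=K^{2/5}$ and $\eta_2=K^{1/4}$. With probability at least $1-4e^{-cK^{5/4}}$,
\begin{equation}\label{eq:square}
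 \tr S_{\eta_1}\ge c\sqrt K\log K,\qquad \|S_{\eta_2}\|_{\ell_1/\ell_2}\ge cK^{5/8}.
\end{equation}
\end{lemma}
\begin{proof}
Let $1\le\eta\le\sqrt K/2$. Write $A=[a,A']$ and $Q=\eta^2(A'A'^T+\eta^2I)^{-1}$. The Schur complement formula gives $1/[S_\eta^2]_{11}=\eta^2+a^TQa$, whose mean is $\eta^2+\E\tr Q+3\,\E\,\one^TQ\one$. We have
\[
 3\,\one^TQ\one=\min_x\ \|\sqrt3\,\one-A'x\|_2^2+\eta^2\|x\|_2^2,
\]
and the choice $x=\one/(K-1)$ shows that this has mean at most $3$.

Next, let $d=\lceil\eta\sqrt K\rceil$, and let $A''$ consist of $K-d$ columns of $A'$. Let $\delta_j$ be the distance from the $j$-th column of $A''$ to the span of its other columns. Then
\[
 \tr Q\le d+\eta^2\tr(A''^TA''+\eta^2I)^{-1}\le d+\eta^2\sum_j(1+\delta_j^2)^{-1}.
\]
Given the other columns, $\delta_j$ has second moment at least $d$ and, by concentration, variance at most $C$. Chebyshev's inequality gives $\E(1+\delta_j^2)^{-1}\le C/d$. Altogether $\E\big[1/[S_\eta^2]_{11}\big]\le C\eta\sqrt K$. The same holds for every diagonal entry, so Jensen's inequality yields
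\[
 \E\tr S_\eta^2\ge c\sqrt K/\eta,\qquad
 \E\|S_\eta\|_{\ell_1/\ell_2}=\sum_i\E[S_\eta^2]_{ii}^{1/2}\ge cK^{3/4}\eta^{-1/2}.
\]
Now use $S_{\eta_1}=\frac2\pi\int_0^\infty S^2_{\sqrt{\eta_1^2+s^2}}\,ds$, and keep only $\eta_1\le s\le\sqrt K/4$. This gives $\E\tr S_{\eta_1}\ge c\sqrt K\log K$. Hence both bounds in~\eqref{eq:square} hold in expectation.

Finally, $S_\eta$ is a diagonal block of $\phi\big(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\big)$, where $\phi(x)=(x^2+\eta^2)^{-1/2}$ is $\eta^{-2}$-Lipschitz. A scalar function keeps its Lipschitz constant when applied to symmetric matrices with the Frobenius norm. So $\tr S_{\eta_1}$ is $CK^{-3/10}$-Lipschitz in $A$, and $\|S_{\eta_2}\|_{\ell_1/\ell_2}$ is $C$-Lipschitz. Concentration completes the proof.
\end{proof}

The next lemma is the main step. It shows that an invariant set must be large if it contains the block $R_B$ with even a very small probability.

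\begin{lemma}\label{lem:large}
Suppose $F\ge2K$ and $\log F\le\log^2K$. Let $[A,Z]$ be a uniform $K\times F$ matrix with $A$ square, and let $\cC$ be an invariant set with $\Prob(A^{-1}Z\in\cC)\ge F^{-2K}$. Put $\tau=1/(2\sqrt{\log F})$ and $L=c\tau\log K$, with $c$ small enough. Then
\begin{enumerate}
 \item[(a)] $\E\dist(LG/\sqrt K,\cC)\le CK^{1/10}$;
 \item[(b)] $\cC$ contains every matrix $E$ with $\|E\|_{\ell_\infty/\ell_2}\le c\tau K^{-3/8}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Since $K\log F=o(K^{5/4})$, Lemma~\ref{lem:square} and Fubini's theorem let us fix an invertible $A$ that satisfies~\eqref{eq:square} and $\Prob(Z\in\cD)\ge F^{-2K}/2$, where $\cD=A\cC$.

We first pass to a Gaussian matrix, by the peakedness argument of Kanter~\cite{kanter}. By Anderson's inequality, centering $Z$ does not decrease $\Prob(Z\in\cD)$. Then replace the entries, one at a time, by $\mathcal N(0,\tau^2)$ variables conditioned to lie in $[-\sqrt3,\sqrt3]$. Each replacement makes the absolute value of that entry stochastically smaller. So, by Anderson's inequality for the remaining entries, it does not decrease the probability. All entries of $\tau G$ lie in $[-\sqrt3,\sqrt3]$ with probability at least $1-2F^{-4}\ge1/2$. Therefore $\Prob(\tau G\in\cD)\ge F^{-3K}$.

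For any $\eta>0$ we have $\|AS_\eta\|_2\le1$. Thus $G$ has the law of $AS_\eta G$ plus an independent Gaussian matrix. One more use of Anderson's inequality gives
\begin{equation}\label{eq:gauss}
 \Prob(\tau S_\eta G\in\cC)=\Prob(\tau AS_\eta G\in\cD)\ge F^{-3K}.
\end{equation}

(a) Let $S=S_{\eta_1}$. The function $\dist(\tau SG,\cC)$ is $(\tau/\eta_1)$-Lipschitz in $G$, and it vanishes with probability at least $F^{-3K}$. By concentration, its mean is at most $C(\tau/\eta_1)\sqrt{K\log F}\le CK^{1/10}$. This mean is a convex function of $S$. It is unchanged when $S$ is replaced by $\Pi S\Pi^T$ for a signed permutation matrix $\Pi$. The average of these conjugates is $(\tr S/K)I$, so the bound also holds with $(\tr S/K)I$ in place of $S$. Finally, $\tau\tr S/K\ge L/\sqrt K$, and $\dist(\cdot,\cC)$ is non-decreasing along rays.

(b) The average absolute entry of $\tau S_{\eta_2}G$ has mean $\tau\sqrt{2/\pi}\,\|S_{\eta_2}\|_{\ell_1/\ell_2}/K\ge c\tau K^{-3/8}$, and it is $\tau K^{-5/4}$-Lipschitz in $G$. It falls below half its mean with probability at most $2e^{-cK^{7/4}}<F^{-3K}$. By~\eqref{eq:gauss}, some $R\in\cC$ has average absolute entry $\bar r\ge c\tau K^{-3/8}$. Take independent uniformly random permutations $\pi,\pi'$ and signs $\sigma_j$, and choose the row signs optimally. For every matrix $\Theta=(\theta_{ij})$, the inequalities of Khintchine and Jensen give
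\[
 \max_{R'\in\cC}\langle\Theta,R'\rangle
 \ge\sum_i\E\Big|\sum_j\sigma_j\theta_{ij}r_{\pi(i)\pi'(j)}\Big|
 \ge c\sum_i\E\Big(\sum_j\theta_{ij}^2r_{\pi(i)\pi'(j)}^2\Big)^{1/2}
 \ge c\bar r\,\|\Theta\|_{\ell_1/\ell_2}.
\]
This comparison of support functions proves (b).
\end{proof}

Tall blocks, in contrast, are well conditioned. Part (b) below is a matrix form of Kashin's representation~\cite{lv}.

\begin{lemma}\label{lem:tall}
There is an absolute integer $m$ such that, with probability at least $1-4e^{-K}$, a uniform $mK\times K$ matrix $T$ has the following properties.
\begin{enumerate}
 \item[(a)] $D=T(T^TT)^{-1}$ satisfies $D\Sigma D^T\preceq(C/K)I$.
 \item[(b)] For every matrix $E$ with $mK$ rows, there is an $E'$ with $T^TE'=T^TE$ and $\|E'\|_{\ell_\infty/\ell_2}\le C\|E\|_\rF/\sqrt K$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $|y|=(y^T\Sigma y)^{1/2}\ge\|y\|_2$. A row $u=\sqrt3\,\one+\xi$ of $T$ has $\xi$ symmetric, so
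\[
 \E|\langle u,y\rangle|\ge\max\{\sqrt3\,|\one^Ty|,\ \E|\langle\xi,y\rangle|\}\ge c|y|.
\]
Let $\Delta=\sup_{|y|=1}\big|\|Ty\|_1-\E\|Ty\|_1\big|$. Symmetrization and contraction give $\E\Delta\le4\,\E\|\sum_i\sigma_i\Sigma^{-1/2}u_i\|_2\le4\sqrt mK$, where the sum runs over the rows of $T$. Also $\Delta$ is $\sqrt{mK}$-Lipschitz. So $\Delta\le C\sqrt mK$ with probability at least $1-2e^{-K}$, with $C$ independent of $m$. We fix $m$ so large that this is at most $cmK/2$. The centered part of $T$ has spectral norm at most $C\sqrt K$ with probability at least $1-2e^{-K}$~\cite[Thm.~4.4.5]{ver}. On both events,
\[
 \|Ty\|_1\ge cK|y|,\qquad\|Ty\|_2\le C\sqrt K|y|\qquad\text{for all }y.
\]
The first inequality implies $T^TT\succeq cK\Sigma$, which gives (a). Together they imply $\|Ty\|_1\ge c\sqrt K\|Ty\|_2$. Put $y=\Lambda g$ with $g$ standard Gaussian, and take expectations. This gives $\|T\Lambda\|_{\ell_1/\ell_2}\ge c\sqrt K\|T\Lambda\|_\rF$ for every matrix $\Lambda$. By duality, the least possible value of $\|E'\|_{\ell_\infty/\ell_2}$ is $\max\{\langle T\Lambda,E\rangle:\|T\Lambda\|_{\ell_1/\ell_2}\le1\}$, and (b) follows.
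\end{proof}

\section{The Main Theorems}

Our first theorem applies even to penalties that are designed with knowledge of $W$.

\begin{theorem}\label{thm:open}
Let $K\ge2$ and $F\ge K+10$. There is a non-empty open set of entrywise positive $F\times K$ matrices $W$ such that $k_\Phi(W)\ge K+1$ for every symmetric penalty $\Phi$.
\end{theorem}

\begin{theorem}\label{thm:random}
There is an absolute constant $C_0$ for which the following holds. Let $\theta\ge1$, $F\ge C_0K$ and $\log K\ge C_0\theta\sqrt{\log F}$. Fix a symmetric penalty $\Phi$, and let $W$ have independent entries uniform on $[0,1]$. With probability at least $1-C_0e^{-K}$, there is a feasible $X$ with more than $K$ non-zero rows such that
\[
 \Phi(\theta X)\le\Phi(X')\qquad\text{for every basic solution }X'.
\]
\end{theorem}

Taking $\theta=1$ gives $\Prob(k_\Phi(W)=K)\le C_0e^{-K}$. If $\Phi$ is a norm, every basic solution costs at least $\theta$ times the optimum. When $F$ is polynomial in $K$, this factor can be taken of order $\sqrt{\log K}$.

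We now define a penalty that matches these lower bounds. For $\epsilon>0$, put $t=\epsilon^{-3}$ and
\begin{equation}\label{eq:penalty}
 \Phi_\epsilon(X)=\min\ \sum_{i=1}^F\Big(a_i+\epsilon\frac{\|\underline q_i\|_2^2}{a_i}\Big)+\epsilon\tr Y .
\end{equation}
The minimum is over $a\in\R^F$ and $F\times F$ matrices $Q,Y,Y_1,\dots,Y_F$ with $X=Q-tY$ and
\begin{equation}\label{eq:lift}
 Y=\sum_jY_j,\qquad Y_j\succeq0,\qquad\sum_j[Y_j]_{jj}=1,\qquad a_i\ge\sum_j\big|[Y_j]_{ij}\big| .
\end{equation}
Here $0/0=0$, and $s/0=\infty$ for $s>0$. The objective is convex and has compact sublevel sets on the constraint set. It is finite for $Y=Y_1=e_1e_1^T$ and $a=\one$. Conjugation by a signed permutation, with the $Y_j$ and $a_i$ relabelled, preserves both the objective and the constraints. Thus $\Phi_\epsilon$ is a symmetric penalty. It does not involve $K$, and it turns~\eqref{eq:noisy} and~\eqref{eq:exact} into semidefinite programs of size polynomial in $F$.

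The idea is as follows. Since $t$ is large, the range of $Y$ must lie almost in $\ker W^T$. Positive semidefinite matrices cannot cancel, so the same is true of each $Y_j$. The cheapest choice is a single linear dependence among the rows of $W$, which involves $K+1$ rows. The matrix $Q$ then uses those rows at almost no cost.

\begin{theorem}\label{thm:plus}
Let $1\le K<F$, and let $W$ satisfy (G1)--(G3), as almost every $W$ does. There is an $\epsilon_0(W)>0$ such that, for $0<\epsilon<\epsilon_0(W)$, problem~\eqref{eq:exact} with $\Phi=\Phi_\epsilon$ has a unique solution. This solution has exactly $K+1$ non-zero rows, each of Euclidean norm greater than $2$.
\end{theorem}

In the setting of Theorem~\ref{thm:random}, with suprema over symmetric penalties, we conclude that
\[
 \sup_\Phi\Prob\big(k_\Phi(W)=K\big)\le C_0e^{-K},\qquad
 \sup_\Phi\Prob\big(k_\Phi(W)=K+1\big)=1 .
\]
The resulting estimator is Algorithm~\ref{alg}. By Lemma~\ref{lem:limit}, for almost every nonnegative $W$ and each $\epsilon<\epsilon_0(W)$, it returns $K$ with probability tending to one as $\lambda\to0$ and $N\lambda\to\infty$.

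\begin{algorithm}[t]
\caption{Model selection with one extra row}\label{alg}
\begin{algorithmic}
\State {\bf Input}: Samples $v_1,\dots,v_N$, and parameters $\lambda,\epsilon>0$
\State {\bf Output}: An estimate $\hat K$
\State 1) Form the empirical version $\hat M_2$ of~\eqref{eq:M2}.
\State 2) Find a solution $\hat X$ of~\eqref{eq:noisy} with $\Phi=\Phi_\epsilon$.
\State 3) Return $\hat K=|\{i:\|\underline{\hat x}_i\|_2>1\}|-1$.
\end{algorithmic}
\end{algorithm}

\subsection{The Proof of Theorem~\ref{thm:open}}

The rows of $W^\circ$ lie at angles between $-30^\circ$ and $120^\circ$. An invertible change of coordinates therefore makes $W^\circ$ nonnegative, and it changes neither the feasible set nor the matrices $R_B$. Let $W_0$ be the block diagonal matrix with blocks $W^\circ$ and $I_{K-2}$, followed by $F-K-10$ zero rows. Every neighborhood of $W_0$ contains an open set of positive matrices.

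Fix a set $B$ of $K$ indices. We claim that, for all $W$ near $W_0$ with $W_B$ invertible, there is a feasible mixture with more than $K$ non-zero rows and $\|R_l\|_{R_B(W)}\le1$ for all $l$. There are finitely many $B$, so one neighborhood serves for all of them. By~\eqref{eq:mix} and~\eqref{eq:dom}, whenever a basic solution is optimal, the corresponding mixture is optimal too. The claim therefore proves the theorem.

Suppose first that $B$ is a basis of $W_0$. It then consists of a basis of $W^\circ$ and the $K-2$ indices of the identity block. Take the mixture from Lemma~\ref{lem:twelve}, add these indices to each $B_l$, and pad each $R_l$ with zeros. We obtain a mixture $X$ with $K+7$ non-zero rows that is feasible for $W_0$ and has $\|R_l\|_{R_B(W_0)}<1$. For $W$ near $W_0$, the residuals $\rho_j=W^T(I-X)e_j$ are small. If $j$ belongs to every $B_l$, then $Xe_j=e_j$ and $\rho_j=0$. Otherwise, choose $l$ with $j\notin B_l$, and add $p_l^{-1}W_{B_l}^{-T}\rho_j$ to column $j$ of $R_l$. The corrected mixture is feasible for $W$, and the strict inequalities persist by continuity.

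Suppose next that $B$ is not a basis of $W_0$. Then $\|R_B(W)\|_\rF\to\infty$ as $W\to W_0$, because a finite limit point would express all rows of $W_0$ through those in $B$. Choose two distinct bases $B_1,B_2$ of $W_0$. The matrices $R_{B_1}(W)$ and $R_{B_2}(W)$ stay bounded. So the average of these two basic solutions has the required properties. \qed

\subsection{The Proof of Theorem~\ref{thm:random}}

Rescale $W$ so that it is uniform. For large $C_0$, the hypotheses imply that $K$ is large, $F\ge2mK$, and $\log F\le\log^2K$.

\emph{Step 1: a deterministic level.} Let $f_*(W)=\min_Bf(R_B(W))$, and let $s$ be the smallest number with $\Prob(f_*\le s)\ge e^{-K}$. Then $\Prob(f_*<s)\le e^{-K}$. Put $\cC=\{R:f(R)\le s\}$. By a union bound and exchangeability of the rows, $\Prob(R_B\in\cC)\ge e^{-K}/\binom FK\ge F^{-2K}$ for each fixed $B$. So Lemma~\ref{lem:large} applies to $\cC$. It remains to construct, with probability at least $1-Ce^{-K}$, a mixture $\tilde X$ with more than $K$ non-zero rows, all $R_l\in\cC$, and $W^T\tilde X=\theta W^T$. Then $X=\tilde X/\theta$ proves the theorem, by~\eqref{eq:mix}.

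\emph{Step 2: representation by one tall block.} Let $\mathcal T$ be a fixed union of $m$ disjoint sets $B_1,\dots,B_m$ of size $K$. Put $T=W_{\mathcal T}$ and $Z=W_{\mathcal T^c}^T$. If $V$ is a matrix indexed by $\mathcal T\times\mathcal T^c$, let $V^{[l]}\in\R^{K\times n}$ consist of its rows in $B_l$, with zero columns inserted at $\mathcal T\setminus B_l$. We claim that, with probability at least $1-Ce^{-K}$, there is a $V$ with
\begin{equation}\label{eq:V}
 T^TV=2m\theta Z,\qquad V^{[l]}\in\cC\quad(1\le l\le m).
\end{equation}

Condition on a $T$ as in Lemma~\ref{lem:tall}, and put $V_0=2m\theta DZ$. The function $\dist(\cdot,\cC)$ is convex and is unchanged by column sign flips. So we may multiply the columns of $Z$ by independent random signs. A column then has the law of $\sqrt3\,\sigma\one+\xi$, where the sign $\sigma$ and the centered uniform coordinates of $\xi$ are independent.

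Recall that $\zeta$ is dominated by $\zeta'$ in the convex order if $\E\phi(\zeta)\le\E\phi(\zeta')$ for all convex $\phi$. This order is preserved by independent products and by linear maps. By Jensen's inequality, a centered variable bounded by $\sqrt3$ is dominated by $\sqrt3\,\sigma$, and hence by $\mathcal N(0,3\pi/2)$. Centered Gaussian vectors are ordered by their covariances. So a signed column of $Z$ is dominated by $\mathcal N(0,5\Sigma)$. By Lemma~\ref{lem:tall}(a), the signed columns of $2V_0^{[l]}$ are dominated by $\mathcal N(0,(C\theta^2/K)I)$, and they are independent. For large $C_0$ we have $C\theta^2\le L^2$. Lemma~\ref{lem:large}(a) now gives
\[
 \E\dist(2V_0^{[l]},\cC)\le\E\dist(LG/\sqrt K,\cC)\le CK^{1/10}.
\]
This distance is $(C\theta/\sqrt K)$-Lipschitz in $Z$, and $\theta\le\log K$. Hence all $m$ distances are at most $CK^{1/10}$, with probability at least $1-2me^{-K}$.

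The set $\cC$ is closed under setting columns to zero. So we can write $V_0=V_1+E$, with $V_1^{[l]}\in\frac12\cC$ for all $l$ and $\|E\|_\rF\le CK^{1/10}$. Lemma~\ref{lem:tall}(b) gives an $E'$ with $T^TE'=T^TE$ and $\|E'\|_{\ell_\infty/\ell_2}\le CK^{-2/5}$. Since $2/5>3/8$ and $\tau\ge1/(2\log K)$, Lemma~\ref{lem:large}(b) shows that $E'^{[l]}\in\frac12\cC$. Then $V=V_1+E'$ satisfies~\eqref{eq:V}.

\emph{Step 3: two blocks represent each other.} Apply Step 2 to two disjoint sets $\mathcal T_1$ and $\mathcal T_2$. In each of the two matrices $V$, multiply the columns outside $\mathcal T_1\cup\mathcal T_2$ by $1/2$, and the remaining columns by $1-1/(2m\theta)$. The $2m$ padded blocks $R_1,\dots,R_{2m}$ stay in $\cC$. Put $\tilde X=\frac1{2m}\sum_{l=1}^{2m}X_{B_l}(R_l)$, which has $2mK$ non-zero rows. Then
\[
 2m\,W^T\tilde Xe_j=
 \begin{cases}
 m\theta u_j+m\theta u_j,&j\notin\mathcal T_1\cup\mathcal T_2,\\
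 u_j+(2m\theta-1)u_j,&j\in\mathcal T_1\cup\mathcal T_2 .
 \end{cases}
\]
Thus $W^T\tilde X=\theta W^T$, as required. \qed

\subsection{The Proof of Theorem~\ref{thm:plus}}

In this proof, constants may depend on $W$, and limits are taken as $\epsilon\to0$. Let $P$ be the orthogonal projection onto the column space of $W$. Consider the linear programs
\[
 \mu_j=\min\{\|x\|_1:\ W^Tx=0,\ x_j=1\},
\]
which are used in~\cite{sww,dh} to find sparse vectors in a subspace. At a vertex $x$ of the solution set, the $u_i$ with $i\ne j$ and $x_i\ne0$ are linearly independent. By (G1), there are exactly $K$ of them. So by (G3), the value $\mu=\min_j\mu_j$ is attained by a single index $j_0$ and a single vector $y^*$. Its support is $\cS=B\cup\{j_0\}$, where $B$ is a basis and $j_0\notin B$. We show that the solution of~\eqref{eq:exact} has row support $\cS$.

\emph{Step 1: eliminating $Q$.} Feasibility of $X=Q-tY$ means $W^TQ=W^T(I+tY)$. The right side has rank $K$, so the objective in~\eqref{eq:penalty} is infinite unless $W^T\Diag(a)W$ is invertible. In that case, put $H(a)=W(W^T\Diag(a)W)^{-1}W^T$. Weighted least squares shows that the unique best $Q$ is $\Diag(a)H(a)(I+tY)$. It remains to minimize
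\[
 J(a,Y)=\one^Ta+\epsilon\tr Y+\epsilon\big\|H(a)^{1/2}(I+tY)\big\|_\rF^2
\]
subject to~\eqref{eq:lift}. The function $J$ is convex, being a partial minimum of a convex function. It is smooth where $W^T\Diag(a)W$ is invertible.

\emph{Step 2: a candidate.} Let $\mathcal V$ be the set of $y$ with $y_{j_0}=1$ and $\|y-y^*\|_2\le\frac12\min_{i\in\cS}|y_i^*|$. Write $|y|$ for the entrywise absolute value. On $\mathcal V$ we have $cP\preceq H(|y|)\preceq CP$. Let $y$ minimize
\[
 J(|y|,yy^T)=\|y\|_1+\epsilon\|y\|_2^2+\epsilon\tr H+\epsilon t\,(2+t\|y\|_2^2)\,y^THy,\qquad H=H(|y|),
\]
over $\mathcal V$. The value at $y^*$ is $\mu+O(\epsilon)$. Since $\epsilon t^2\to\infty$, it follows that $Py\to0$ and $\limsup\|y\|_1\le\mu$. Hence $y\to y^*$. Thus $\|y\|_1\to\mu$, and all the other terms tend to zero.

The gradient of $J$ at $(|y|,yy^T)$ is $(\omega,\Gamma)$, where
\[
 \omega_i=1-\epsilon\|(I+tyy^T)He_i\|_2^2,\qquad
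 \Gamma=\epsilon I+2\epsilon tH+\epsilon t^2(Hyy^T+yy^TH).
\]
Since $\epsilon\|H^{1/2}(I+tyy^T)\|_\rF^2\to0$, we have $\omega_i\to1$. For small $\epsilon$, the point $y$ lies in the relative interior of $\mathcal V$. Taking one-sided derivatives gives
\begin{equation}\label{eq:kkt}
 -2[\Gamma y]_i\in\omega_i\,\partial|y_i|\qquad(i\ne j_0).
\end{equation}

\emph{Step 3: its support.} We have $2\Gamma y=g+o(1)$, where $g=2\epsilon t(2+t\|y\|_2^2)Hy$ lies in the column space of $W$. By~\eqref{eq:kkt}, $g_B\to-\sign(y_B^*)$. Therefore $g\to-WW_B^{-1}\sign(y_B^*)$. By (G2), the entries of this limit outside $\cS$ have absolute value different from $1$. So~\eqref{eq:kkt} forces $y_i=0$ for $i\notin\cS$ when $\epsilon$ is small, and the support of $y$ is $\cS$.

We have also shown that $\epsilon t^2Hy$ is bounded. As $\epsilon t=\epsilon^{-2}$, for small $\epsilon$ and all $x$,
\begin{equation}\label{eq:pd}
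 x^T\Gamma x\ge\epsilon\|x\|_2^2+2c\epsilon^{-2}\|Px\|_2^2-C\|Px\|_2\|x\|_2
 \ge\tfrac\epsilon2\|x\|_2^2+c\epsilon^{-2}\|Px\|_2^2 .
\end{equation}

\emph{Step 4: global optimality.} Put $\ell(x)=\sum_i\omega_i|x_i|+x^T\Gamma x$. It is strictly convex by~\eqref{eq:pd}. By~\eqref{eq:kkt}, its unique minimizer on $\{x:x_{j_0}=1\}$ is $y$, and $\ell(y)\le\ell(y^*)\to\mu$. Now let $j\ne j_0$. If $x_j=1$ and $\ell(x)$ stays bounded as $\epsilon\to0$, then $x$ stays bounded, and $Px\to0$ by~\eqref{eq:pd}. Hence $\liminf\ell(x)\ge\mu_j>\mu$. So for small $\epsilon$, we have $\ell(x)>\ell(y)$ whenever $x_j=1$ for some $j\ne j_0$.

Take any point satisfying~\eqref{eq:lift}, and put $p_j=[Y_j]_{jj}$. When $p_j>0$, put $x^{(j)}=Y_je_j/p_j$. Then $x^{(j)}_j=1$ and $Y_j\succeq p_jx^{(j)}x^{(j)T}$. Since $\omega>0$ and $\Gamma\succ0$,
\[
 \omega^Ta+\langle\Gamma,Y\rangle\ \ge\sum_{j:\,p_j>0}p_j\,\ell(x^{(j)})\ \ge\ \ell(y)=\omega^T|y|+\langle\Gamma,yy^T\rangle .
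\]
Equality holds throughout only if $a=|y|$ and $Y=Y_{j_0}=yy^T$. By the gradient inequality for the convex function $J$, the candidate is its unique minimizer. The unique solution of~\eqref{eq:exact} is therefore
\[
 X=\Diag(|y|)\,H\,(I+tyy^T)-tyy^T .
\]
Its rows outside $\cS$ vanish. The first term is bounded, because $tHy=O(\epsilon^2)$. Hence $x_{ii}\to-\infty$ for every $i\in\cS$. \qed

\subsection{When the Extra Row Is Not Needed}

The next proposition shows that Theorem~\ref{thm:open} needs both a restriction on $(K,F)$ and invariance under sign flips. Part (c) uses the reduction of a jointly sparse problem to a single vector, due to Mishali and Eldar~\cite{me}.

\begin{proposition}\label{prop:sharp}
In each of the following cases, $k_\Phi(W)=K$ for almost every $W$.
\begin{enumerate}
 \item[(a)] $K=1$, and $\Phi$ is the $\ell_1/\ell_2$ block norm.
 \item[(b)] $F=K+1$, and $\Phi$ is the symmetric norm $\sum_i\varphi_i$, where $\varphi_i=\max\{|x_{ii}|,\sum_{l\ne i}|x_{il}|\}$.
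 \item[(c)] $\Phi$ is the permutation-invariant norm $\sum_i\max\{|[X\one]_i|,\epsilon\|\underline x_i\|_2\}$, with $\epsilon$ small enough depending on $W$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Let $W=w$ have a unique entry of largest absolute value. Feasibility gives $\|w\|_2\le\sum_i|w_i|\|\underline x_i\|_2$. So $\Phi(X)\ge\|w\|_2/\|w\|_\infty$, with equality exactly for the basic solution at that entry.

(b) For almost every $W$, the kernel of $W^T$ is spanned by a vector $z$ with $z_j=1>\rho=\max_{i\ne j}|z_i|$ for some $j$. The feasible matrices are $I-zy^T$ with $y\in\R^F$, and they satisfy $x_{ii}-z_ix_{ji}=1$ for $i\ne j$. Summing gives $K\le\Phi(X)-(1-\rho)\varphi_j$. The choice $y=e_j$ has $\Phi(X)=K$. So row $j$ vanishes in every solution.

(c) Let $y$ be a vertex solution of $\min\{\|y\|_1:W^Ty=W^T\one\}$. By (G4), its support is a basis $B$. Its dual certificate is $WW_B^{-1}\sign(y_B)$, whose entries outside $B$ lie strictly between $-1$ and $1$ by (G2). Hence $y$ is the unique solution. Every feasible $X$ has $\Phi(X)\ge\|X\one\|_1\ge\|y\|_1$, and equality forces $\Supp(X)\subseteq B$. The basic solution on $B$ attains equality for small $\epsilon$.
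\end{proof}

\section{Comparison with Earlier Numerical Results}

We have run no experiments, but we comment on the nearly correct counts reported in~\cite{liu}. The synthetic dictionaries there are scaled to satisfy the irrepresentability condition, so they do not conflict with Theorem~\ref{thm:random}.

The count of $14$ on the swimmer data appears to have another cause. In the version of~\cite{gl}, each image has $14$ torso pixels and four limbs of three pixels, and each of the $48$ limb pixels is active in a quarter of the images. Suppose that~\eqref{eq:M2} is applied without centering. Then $p=26$ for every image, and $\hat M_2=-1352\,\bar v\bar v^T$ has rank one, where the mean image $\bar v$ has $\|\bar v\|_2^2=17$. Put $\lambda_*=1352^2\cdot17^{3/2}\approx1.28\times10^8$. For $0<\lambda<\lambda_*$, the argument of Proposition~\ref{prop:sharp}(a) shows that the $\ell_1/\ell_2$ solutions have $X^T\bar v=(1-\lambda/\lambda_*)\bar v$, and that their supports together are exactly the $14$ torso pixels. The relative residual at $\lambda=10^8$ is $0.78$, in line with the value above $0.75$ reported in~\cite{liu}. This calculation does not explain the non-zero count reported at $\lambda=10^9$, where the exact solution is zero.

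\section{Future Work}

We have not quantified $\epsilon_0(W)$, so the guarantee for Algorithm~\ref{alg} is asymptotic. Explicit choices of $\epsilon$ and $N$ would be useful. For $K\ge2$, the cases $2\le F-K\le9$ lie between Proposition~\ref{prop:sharp} and Theorem~\ref{thm:open}, and they remain open. Finally, $\Phi_\epsilon$ is not a norm, because it distinguishes $Y$ from $-Y$. We do not know the smallest number of rows that a symmetric \emph{norm} can achieve on a random dictionary.

\end{document}
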